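# Optimal even central moments in job cloning with lightly loaded servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ jobs are cloned on $c$ servers, with $k$ jobs per server and $r$ copies per job, and let $d$ be the number of distinct jobs that reach the master. Sarmasarkar and Pillai showed that 2-designs minimize the variance of $d$, and asked whether $t$-designs are extremal for the $t$-th moment. We answer this for central moments of even order $t\ge4$, when $n$ is large and the expected fraction $q$ of lost jobs is bounded away from 0 and 1. Let a uniformly random set of servers of a given size respond, and let $t\le k=o(n^{1/4})$. If a $t$-design with the given parameters exists, then the minimizers are exactly the $t$-designs. For independent stragglers and fixed $k\ge t$, the same holds when $q\le1/2$ and can fail when $q$ is near 1. For a given number of responding servers, we also prove that $d$ is asymptotically normal under every balanced assignment with $r\ge2$ and $k=o(\sqrt n)$. This last range is sharp.

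## I. Introduction

A master that distributes jobs over many servers often cannot wait for all of them. If the jobs cannot be split or coded, it can clone each job on several servers and accept whatever the non-straggling servers return. The design problem is to decide which jobs should share a server.

Sarmasarkar and Pillai [1] studied this problem for balanced assignments, in which all servers have the same load and all jobs have the same number of copies. These assignments all give the same expected number of received jobs. The variance is least when pairs of jobs share servers as evenly as possible, for instance in a balanced incomplete block design (a 2-design).

Variance is only a proxy for the risk of a large shortfall, which leaves two questions. The first, raised in [1], is whether $t$-designs are extremal for the $t$-th moment. The second is when the variance actually controls the probability of a shortfall. We address both for servers that hold a small share of the jobs.

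## II. Our contributions

Throughout this summary, $n$ is large and the expected fraction $q$ of lost jobs is bounded away from 0 and 1.

a) Let a fixed number of servers respond, let $t\ge4$ be even, and let $t\le k=o(n^{1/4})$. When a $t$-design exists, the $t$-designs are the only balanced assignments with the least $t$-th central moment. The comparison is exact, and we bound the excess of every other assignment from below (Theorem 1).

b) In the same model, every balanced assignment with standard deviation $\sigma\ge k$ gives a Gaussian count, up to an error $O(k/\sigma)$ on smooth test functions (Theorem 2). For $r\ge2$ and $k=o(\sqrt n)$, minimizing the variance therefore asymptotically minimizes all absolute central moments and shortfall probabilities (Corollary 1). Normality can fail for 2-designs with $k\sim\sqrt n$ (Proposition 1).

c) For independent stragglers and fixed $k\ge t$, the conclusion of a) holds when $q\le1/2$ and can fail when $q$ is near 1 (Theorem 3). In contrast, the variance results of [1] hold for every distribution of the number of stragglers.

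### A. Roadmap

Section IV fixes notation. Sections V and VI treat a fixed number of responding servers, and Section VII treats independent stragglers. Complete proofs are in the Appendix.

## III. Related work

The closest work is [1]. The same variance problem arises in data placement, where it led to well-balanced designs [2]–[4]. Cloning has also been optimized for completion time [5], and block designs have been used as gradient codes [6]. We know of no earlier result identifying the minimizers of a central moment of order above two in this model.

When only two servers respond, a moment of $d$ is a sum over pairs of blocks. Designs are classically extremal for sums of this kind [7]–[9]. Here about $n/k$ servers respond, and the moment is not a pair potential.

For fixed $k$, $t$-designs exist for all large $n$ that satisfy the divisibility conditions [10]. For growing $k$, they exist with a number of blocks polynomial in $n$ [11].

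Normal limits are known for independent uniformly random blocks [12], and have been studied for subgraph counts under independent vertex sampling [13]. Theorem 2 is uniform over all balanced assignments and all $r$. Chen [14] studies a different failure of normality, for the total over one sampled block of a design.

Our moment expansion is of Mayer type, and Lemma 1 is a small-cumulant estimate of the kind used in [15]. The proof of Theorem 2 combines Lindeberg's method with a Poincaré bound on conditional variances, in the spirit of [16], and uses the moment iteration of [17].

## IV. Preliminaries and Notation

The jobs are $1,\dots,n$, and server $s$ holds the set $B_s$. We write $(a)_j$ for the falling factorial and $\Delta$ for the forward difference, and we set $(-1)!!=1$.

**Definition 1** ([1]). An assignment $D$ is a *balanced $(n,k,r,c)$ assignment* if each of its $c$ servers holds $k$ jobs and each job lies on $r$ servers. Two servers may hold the same set. It is *proximally compact* if the numbers of servers shared by pairs of jobs differ by at most one.

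Put $\alpha=k/n=r/c$. For a set $I$ of jobs, let $\pi_I$ be the fraction of servers that contain $I$, and let $\pi_I^*=(k)_{|I|}/(n)_{|I|}$.

**Definition 2.** For $t\le k$, the assignment $D$ is a *$t$-design* if $\pi_I=\pi_I^*$ whenever $|I|\le t$.

We use the two straggler models of [1]. In each, $f(y)$ denotes the probability that all responding servers lie in a prescribed set of $yc$ servers.

- **Model F.** A uniformly random set of $x$ servers responds. Then $f(y)=(yc)_x/(c)_x$.
- **Model I.** Servers straggle independently with probability $p$. Here we *define* $x=c\ln(1/p)$, so that $f(y)=e^{-x(1-y)}$.

Let $L=n-d$ be the number of lost jobs. Each job is lost with probability $q=f(1-\alpha)$. Put $\mu=nq$ and $\rho=x\alpha$. In both models $1-\rho\le q\le e^{-\rho}$.

We measure the distance from a design by
$$\delta_I=x(\pi_I-\pi_I^*),\qquad \mathcal E_j=\sum_{|I|=j}\delta_I^2 .$$
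Balance gives $\delta_I=0$ for $|I|\le1$, and $D$ is a $t$-design exactly when $\mathcal E_2=\dots=\mathcal E_t=0$.

**Example 1.** The *complete design* uses every $k$-set once. Let $2\le j\le k$ and $n>k+j$, fix disjoint pairs of jobs $\{a_1,b_1\},\dots,\{a_j,b_j\}$, and let $D_j$ use each $k$-set $B$ with multiplicity
$$1+\prod_{i=1}^j\big(\mathbf 1[a_i\in B]-\mathbf 1[b_i\in B]\big).$$
Then $\delta_I=0$ unless $I$ contains exactly one job of every pair. Adding a job outside the pairs to such a $j$-set multiplies $\delta_I$ by $(k-j)/(n-2j)$. So $D_j$ is balanced, has the parameters of the complete design, and satisfies
$$\mathcal E_i=0\ \ (i<j),\qquad \mathcal E_j>0,\qquad \mathcal E_{j+1}=\frac{(k-j)^2}{n-2j}\,\mathcal E_j. \tag{1}$$

## V. The $t$-th central moment

Let $t$ be even, and put $M_t(D)=\mathbb E(d-\mathbb Ed)^t$ and $\varphi(z)=(z-\mu)^t$. Let $y_J$ be the fraction of servers that hold no job of $J$. Since $\mathbb E\binom Lj=\sum_{|J|=j}f(y_J)$, Newton's formula gives
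$$M_t(D)=\sum_{|J|\le t}\Delta^{|J|}\varphi(0)\,f(y_J). \tag{2}$$
The average of $y_J$ over all $j$-sets is $\beta_j=\binom{n-j}{k}/\binom nk$. Let $M_t^*$ be the value of (2) with every $y_J$ replaced by $\beta_{|J|}$. Every $t$-design has $M_t(D)=M_t^*$.

Jensen's inequality shows at once that a $t$-design minimizes $\mathbb E\binom Lj$ for each $j\le t$. This does not settle the central moment, because the coefficients in (2) are large and alternate in sign.

**Theorem 1.** *For every even $t\ge4$ and $\theta\in(0,1/2)$ there are $\varepsilon,\gamma>0$ with the following property. In Model F, suppose that*
$$t\le k\le\varepsilon n^{1/4},\qquad \theta\le q\le1-\theta,\qquad c\ge(n/k)^4 .$$
*Then every balanced $(n,k,r,c)$ assignment satisfies*
$$M_t(D)\ \ge\ M_t^*+\gamma\sum_{j=2}^t n^{\lfloor (t-j)/2\rfloor}\,\mathcal E_j. \tag{3}$$
*In particular, if a $t$-design with these parameters exists, the minimizers of $M_t$ are exactly the $t$-designs.*

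The condition on $c$ is automatic when a $t$-design exists, since then $1/c\le\pi_I=\pi_I^*\le\alpha^4$ for $|I|=4$. Appendices A–C contain the proof.

*Proof sketch.* We expand (2) in the numbers $\delta_I$. If $\mathcal E_2\ge1$, the terms built from disjoint pairs of jobs are positive and dominate the rest. If $\mathcal E_2<1$, the terms supported on one pair and the quadratic terms dominate.

In the quadratic part, $\mathcal E_j$ has a positive coefficient for even $j$. For odd $j$, the terms of order $k$ cancel. What remains is positive because $\rho e^{-\rho}<1/2$ and because the number of empty cells in the classical occupancy problem has a positive limiting third cumulant. ∎

## VI. Results on the distribution of $d$

In this section we work in Model F. Let $\sigma^2$ be the variance of $d$, and let $Z$ be standard normal.

### A. Gaussian approximation

**Theorem 2.** *For every $\theta>0$ and $m\ge1$ there is a constant $C$ such that the following hold for every balanced assignment with $q\ge\theta$.*

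*(a) $\|d-\mathbb Ed\|_m\le C(\sigma+k)$.*

*(b) If $\sigma\ge k$ and $\psi\in C^3(\mathbb R)$ satisfies $|\psi''(z)|,|\psi'''(z)|\le(1+|z|)^m$, then*
$$\Big|\mathbb E\,\psi\Big(\frac{d-\mathbb Ed}{\sigma}\Big)-\mathbb E\,\psi(Z)\Big|\le \frac{Ck}{\sigma}.$$

The proof, in Appendix D, reveals the responding servers one at a time. Balance makes the rescaled number of lost jobs a martingale, and we show that its conditional variances concentrate.

**Corollary 1.** *Let $n\to\infty$ with $r\ge2$, $k=o(\sqrt n)$ and $\theta\le q\le1-\theta$. For every sequence of balanced assignments, $(d-\mathbb Ed)/\sigma$ converges to $Z$ in distribution and in all absolute moments. If $D$ is proximally compact and $D'$ is any balanced assignment with the same parameters, then for each fixed real $t>0$, and uniformly in $z\ge0$,*
$$\mathbb E_D|d-\mathbb Ed|^t\le(1+o(1))\,\mathbb E_{D'}|d-\mathbb Ed|^t,$$
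$$\mathbb P_D(d\le\mathbb Ed-z)\le\mathbb P_{D'}(d\le\mathbb Ed-z)+o(1).$$

Thus, in the range of Theorem 1, pairwise balance gives the optimal $t$-th moment to leading order, while exact optimality requires strength $t$.

### B. Sharpness

**Proposition 1.** *There are two sequences of 2-designs with the same $(n,k,r,c,x)$, with $k\sim\sqrt n$ and $q\to1/e$, such that $(d-\mathbb Ed)/\sigma$ converges in distribution to $Z$ for one sequence and not for the other.*

Corollary 1 and Proposition 1 are proved in Appendix E.

## VII. A random number of non-stragglers

The law of total variance carries the results of [1] from Model F to Model I. For higher moments, the answer depends on how many jobs are lost.

**Theorem 3.** *Fix an even $t\ge4$ and an integer $k\ge t$, and consider Model I.*

*(a) For every $\theta\in(0,1/2)$ there are $n_0$ and $\gamma>0$ such that (3) holds for every balanced assignment with $n\ge n_0$ and $\theta\le q\le1/2$. If a $t$-design exists, the minimizers are again exactly the $t$-designs.*

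*(b) Fix $q\in(0,1)$ such that*
$$(t-1)\Big(\tfrac12+(k-1)\,q\ln\tfrac1q\Big)<2kq,$$
*as is the case for all $q$ near 1. For large $n$ and $p=q^{1/r}$, the assignment $D_{t-1}$ of Example 1 has a strictly smaller $t$-th central moment than the complete design.*

This is proved together with Theorem 1 in Appendix C.

## VIII. Conclusion

In the ranges of Theorems 1 and 3(a), and whenever they exist, $t$-designs are characterized by having the least $t$-th central moment. We have not treated odd central moments, or the regimes $q\to0$ and $q\to1$. We do not know whether the restriction $k\le\varepsilon n^{1/4}$ in Theorem 1 is necessary.

## Appendix

In Appendices A–C we consider a sequence of instances with $n\to\infty$, $k\ge t$ and $\theta\le q\le1-\theta$. In Model F we assume $k=o(n^{1/4})$ and $c\ge\alpha^{-4}$. In Model I we assume that $k$ is fixed.

Then $\theta\le\rho\le\ln(1/\theta)$. Put $Q=e^{-\rho}$. The constants $C$, and those in $O(\cdot)$ and $\lesssim$, depend only on $t$ and $\theta$, and also on $k$ in Model I. The letter $P$ always denotes a pair of jobs. Define
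$$T=\sum_{j=2}^t n^{-\lceil j/2\rceil}\mathcal E_j,\qquad N=\mathcal E_2+k^2,\qquad 
\omega_v=\begin{cases}n^{-v/2},&v\text{ even},\\ k\,n^{-(v+1)/2},&v\text{ odd}.\end{cases}$$
The sum in (3) equals $n^{t/2}T$. We will use
$$k\omega_v=\omega_{v-1}\quad(v\text{ even}),\qquad k\omega_v=\frac{k^2}{n}\,\omega_{v-1}\quad(v\text{ odd}). \tag{4}$$

### A. Expansion of the moment

Inclusion–exclusion gives $y_J=\beta_{|J|}+x^{-1}\sum_{I\subseteq J}(-1)^{|I|}\delta_I$. As $f$ is entire, Taylor expansion of (2) gives
$$M_t(D)-M_t^*=\sum_{h\ge2}\frac1{h!}\sum_{I_1,\dots,I_h}w_{h,v}\prod_{s=1}^h(-1)^{|I_s|}\delta_{I_s}, \tag{5}$$
where $v=|I_1\cup\dots\cup I_h|\le t$ and
$$w_{h,v}=x^{-h}\sum_{j=v}^t\binom{n-v}{j-v}\Delta^j\varphi(0)\,f^{(h)}(\beta_j).$$
The term $h=1$ vanishes because $\sum_{|I|=j}\delta_I=0$ for every $j$. We first estimate the weights $w_{h,v}$.

**Lemma 1.** *Let $g=g_n$ be smooth on $[0,1/2]$, with $g$ and each derivative bounded uniformly in $n$. Fix $v$, and suppose that $\mathbb E(Y)_m=\prod_{i=v}^{v+m-1}ng(i/n)$ for each fixed $m$. Then each cumulant $\kappa_j$ of $Y$ is $O(n)$. With $g,g',g''$ evaluated at 0,*
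$$\kappa_1=ng+vg'+O(1/n),\qquad\kappa_2=ng(1+g')+O(1),$$
$$\kappa_3=ng\,(1+3g'+2g'^2+gg'')+O(1).$$

*Proof.* Consider the formal power series
$$K_s(z)=\log\sum_{m\ge0}\frac{z^m}{m!}\prod_{i<m}ng(s+i/n).$$
It has no constant term and satisfies $\partial_zK_s=ng(s)\exp(K_{s+1/n}-K_s)$. By induction on $m$, its $m$-th coefficient is $n$ times a function of $s$ that is bounded, with bounded derivatives, near 0. So the factorial cumulants of $Y$ are $O(n)$, and hence so are its cumulants.

Put $b_i=ng((v+i)/n)$ and $a=b_1-b_0$. Direct calculation gives $\kappa_1=b_0$, $\kappa_2=b_0(1+a)$ and
$$\kappa_3=b_0\big(1+3a+2a^2+b_1(b_2-2b_1+b_0)\big).$$
Taylor expansion of $g$ finishes the proof. ∎

In Model F, define
$$A_2=Q(1-Q-\rho Q),\qquad A_3=Q-3(1+\rho)Q^2+(2+4\rho+3\rho^2)Q^3,$$
$$\tau_j=j\big(\tfrac12-\rho Q\big)+\frac{(t-j-1)A_3}{6A_2}.$$
In Model I, put $\eta=\rho(k-1)$ and define
$$A_2=Q(1-Q+\eta Q),\qquad A_3=Q(1-Q)(1-2Q)+3\eta Q^2+\eta(3\eta-k-4)Q^3,$$
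$$\tau_j=j\big(\tfrac12+\eta Q\big)-2kQ+\frac{(t-j-1)A_3}{6A_2}.$$
In both models $A_2$ is bounded below by a positive constant. For even $v\le t$, put
$$W_v=(t)_v\,(t-v-1)!!\,Q^v(A_2n)^{(t-v)/2}.$$

**Lemma 2.**

*(a) For all $h$ and $v$, $\ |w_{h,v}|\lesssim(1+h)^t\,n^{t/2}\omega_v$.*

*(b) For even $v$ and fixed $h$, $\ w_{h,v}=W_v\,(1+O_h(k^2/n))$.*

*(c) For odd $j<t$, $\ w_{2,j}-(2k-j)\,w_{2,j+1}=(\tau_j+o(1))\,W_{j+1}/Q$.*

*Proof.* Draw independent uniform $k$-sets of jobs, either $y\le x$ of them or a Poisson number with mean $x$. A given $j$-set is left uncovered with probability $\Pi_j=\beta_j^y$ or $\Pi_j=e^{-x(1-\beta_j)}$, respectively. Condition on $v$ given jobs being uncovered, and let $Y$ count the other uncovered jobs. Then
$$\mathbb E\binom{Y}{j-v}=\binom{n-v}{j-v}\frac{\Pi_j}{\Pi_v}.$$
So Lemma 1 applies, uniformly in $y$, with
$$g(s)=(1-s)\Big(1-\frac{\alpha}{1-s}\Big)^{y}\quad\text{or}\quad g(s)=(1-s)\exp\Big(-\rho\prod_{l=1}^{k-1}\Big(1-\frac{sn}{n-l}\Big)\Big).$$
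Let $X=Y+U_1+\dots+U_v-\mu$, with independent $U_i$ uniform on $[0,1]$. Newton's formula gives
$$G_v:=\sum_{j}\binom{n-v}{j-v}\Delta^j\varphi(0)\,\Pi_j=\Pi_v\,\mathbb E\,\Delta^v\varphi(Y)=(t)_v\,\Pi_v\,\mathbb EX^{t-v}. \tag{6}$$

The cumulants of $X$ of order at least two are $O(n)$. In the moment–cumulant formula for $\mathbb EX^\nu$, a partition with $a$ singletons and $b$ larger blocks therefore contributes $O(|\kappa_1|^an^b)$, where $a+2b\le\nu$. If $\kappa_1=O(k)$, keeping the partitions with $b=\lfloor\nu/2\rfloor$ gives
$$\mathbb EX^\nu=\begin{cases}(\nu-1)!!\,\kappa_2^{\nu/2}+O(k^2n^{\nu/2-1}),&\nu\text{ even},\\[4pt] \nu!!\,\kappa_2^{(\nu-1)/2}\Big(\kappa_1+\dfrac{(\nu-1)\kappa_3}{6\kappa_2}\Big)+O(k^3n^{(\nu-3)/2}),&\nu\text{ odd}.\end{cases} \tag{7}$$

*Model I.* Here $f^{(h)}=x^hf$, so $w_{h,v}=G_v$ for the Poisson scheme. We have $g(0)=Q$ and $\mu=nQ$. Up to $O(1/n)$,
$$\Pi_v=Q^v,\qquad g'(0)=Q(\eta-1),\qquad g''(0)=Q\eta(\eta-k).$$
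Hence $X$ has $\kappa_1=v(\frac12+\eta Q-Q)+o(1)$ and $\kappa_i=A_in+O(1)$ for $i=2,3$. All three claims follow from (6) and (7).

*Model F.* Write
$$f(z)=\prod_{i<x}\frac{z-i/c}{1-i/c}=\sum_l a_lz^{x-l}.$$
Then $\sum_l a_l=1$, $a_0=1+O(x^2/c)$ and $|a_l|\le a_0(x^2/c)^l/l!$, where $x^2/c\le\rho^2\alpha^2$. In particular $\mu=n(1-\alpha)^x+o(1)$. Writing $G_v(y)$ for (6) with $y$ draws, we have
$$w_{h,v}=\sum_{l\le x-h}a_l\,\frac{(x-l)_h}{x^h}\,G_v(x-l-h). \tag{8}$$

For $y=x-m$, the variable $X$ has $|\kappa_1|\lesssim k(1+m)$. The partition bound gives $|G_v(x-m)|\lesssim(1+m)^tn^{t/2}\omega_v$. This proves (a). It also shows that, for fixed $h$, the terms $l\ge1$ of (8) total $O(\alpha^2n^{t/2}\omega_v)$.

For fixed $m$ we have, up to $O(\alpha)$,
$$\Pi_v=Q^v,\qquad g(0)=Q,\qquad g'(0)=-Q(1+\rho),\qquad g''(0)=Q\rho^2.$$
Since $k\alpha\to0$, it follows that
$$\kappa_1=mkQ+v\big(\tfrac12-Q-\rho Q\big)+o(1),\qquad \kappa_i=(A_i+O(\alpha))\,n\quad(i=2,3).$$
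Now (7) gives (b). For odd $j$ it gives
$$w_{2,j}=\frac{W_{j+1}}Q\Big(2kQ+j\big(\tfrac12-Q-\rho Q\big)+\frac{(t-j-1)A_3}{6A_2}+o(1)\Big).$$
Subtracting $(2k-j)w_{2,j+1}=W_{j+1}\big(2k-j+O(k^3/n)\big)$ proves (c). ∎

**Lemma 3.** *For odd $j$ with $3\le j<t$, the number $\tau_j$ is bounded below by a positive constant in Model F. The same holds in Model I if $q\le1/2$.*

*Proof.* In Model F we have $\rho Q\le1/e<1/2$, so it suffices to show $A_3\ge0$. The coefficient of $\rho^i/i!$ in $e^{2\rho}-3(1+\rho)e^\rho$ is $2^i-3(i+1)$, which is positive for $i\ge4$. Hence
$$\frac{A_3}{Q^3\rho^2}\ \ge\ \frac12-\frac{2\rho}3+\frac{\rho^2}{24}+\frac{7\rho^3}{60}+\frac{43\rho^4}{720}\ \ge\ \frac{33+4\rho}{720},$$
where the last step uses $\rho^i\ge i\rho-(i-1)$.

In Model I we have $Q=q\le1/2$ and $\rho\ge\ln2>2/3$, so $3\eta\ge2(k-1)$. Thus $A_3\ge\eta Q^3(3\eta-k+2)>0$, and
$$\tau_j\ge\tfrac32+3\eta Q-2kQ\ge\tfrac32-2Q\ge\tfrac12.\qquad∎$$

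### B. Bounds on the terms of the expansion

Put $\bar\delta_I=x(\pi_I+\pi_I^*)$. Since every server holds $k$ jobs,
$$\sum_{i\notin I}\delta_{I\cup\{i\}}=(k-|I|)\,\delta_I, \tag{9}$$
and the same identity holds for $\bar\delta$. Moreover,
$$|\delta_I|\le\bar\delta_I\le\bar\delta_J\ \ (J\subseteq I),\qquad\bar\delta_{\{i\}}=2\rho,\qquad\bar\delta_P\le|\delta_P|+2\rho\alpha. \tag{10}$$
In particular $\sum_P\bar\delta_P^2\lesssim N$.

A *diagram* $\Gamma$ consists of $v\le t$ vertices and a list of $h$ vertex sets $I_1,\dots,I_h$, called edges, that cover them. Its value is
$$S(\Gamma)=\sum_\iota\prod_{s=1}^h\delta_{\iota(I_s)},$$
where $\iota$ runs over the injections of the vertices into the jobs. Define $\bar S(\Gamma)$ in the same way with $\bar\delta$. For given $h$ and $v$, the inner sum in (5) is $w_{h,v}/v!$ times a signed sum of at most $2^{th}$ such values.

A diagram is a *core* if every edge has at least two vertices and every vertex lies in at least two edges.

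**Lemma 4.** *The value of a diagram with $v$ vertices and $h$ edges is a linear combination of $O(1)$ values of cores with $h$ edges. A core with $v'\le v$ vertices has coefficient $O(k^{v-v'})$, and none of its edges is larger than the corresponding original edge. If the diagram is not a core, then $v'<v$.*

*Proof.* An edge with at most one vertex makes the value zero. Suppose that a vertex $a$ lies only in $I_1$. By (9), summing over $\iota(a)$ replaces $\delta_{\iota(I_1)}$ by
$$(k-|I_1|+1)\,\delta_{\iota(I_1\setminus a)}-\sum_{b\notin I_1}\delta_{\iota((I_1\setminus a)\cup b)},$$
where $b$ runs over vertices of the diagram. Each resulting diagram has $v-1$ vertices. Iterate. ∎

**Lemma 5.** *A core with $v$ vertices, $h$ edges and $b$ connected components satisfies*
$$|S(\Gamma)|\le\bar S(\Gamma)\le C^hk^{v-2b}N^b.$$
*In particular, $\mathcal E_j\le\sum_{|J|=j}\bar\delta_J^2\lesssim k^{j-2}N$ for $2\le j\le t$.*

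*Proof.* It suffices to treat a connected core. Its vertex–edge incidence graph has minimum degree at least two, so it has a connected spanning subgraph with exactly one cycle. Shrink each edge to its neighborhood in this subgraph. By (10), this cannot decrease $\bar S$.

Now remove leaves one at a time. A leaf that is an edge costs a factor $2\rho$. A leaf that is a vertex can be summed out by (9), at a cost of at most $k$.

What remains is a cycle on $l\ge2$ vertices. Its sum is at most $\operatorname{tr}H^l$, where $H$ has off-diagonal entries $\bar\delta_{\{i,i'\}}$ and zero diagonal. The row sums of $H$ are at most $2\rho k$, so
$$\operatorname{tr}H^l\le(2\rho k)^{l-2}\operatorname{tr}H^2\lesssim k^{l-2}N.$$
The last assertion is the case of two equal edges. ∎

**Lemma 6.** *Suppose that $\mathcal E_2<1$. Every core with $v\ge3$ vertices and $h\ge3$ edges satisfies*
$$\omega_v|S(\Gamma)|\le C^h\frac{k^2}{\sqrt n}\,T.$$

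*Proof.* Write $j_s=|I_s|$. There are two cases.

*Some edge has $\lceil j_s/2\rceil<\lceil v/2\rceil$.* Take it to be $I_1$, so that
$$m:=2\lceil v/2\rceil-\lceil j_1/2\rceil-\lceil j_2/2\rceil\ge1.$$
Assign every vertex to exactly two edges containing it, always including $I_1$ and $I_2$ when they contain it. For $s\ge3$, let $J_s$ be the set assigned to $I_s$. Then $\sum_{s\ge3}|J_s|=2v-j_1-j_2$.

For $s\ge3$, bound $|\delta_{\iota(I_s)}|$ by a function of $\iota(J_s)$ as follows.

- If $J_s$ is empty, use the constant $2\rho$.
- If $\iota(J_s)=\{i\}$, use $\max_{P\ni i}\bar\delta_P$. By (10), its squared $\ell^2$ norm is $O(\mathcal E_2+n\alpha^2)=O(1)$.
- Otherwise use $\bar\delta_{\iota(J_s)}$. By Lemma 5 and $N\le2k^2$, its squared $\ell^2$ norm is $O(k^{|J_s|})$.

Finner's inequality [18] states that $\sum\prod_sF_s\le\prod_s\|F_s\|_2$ for nonnegative functions $F_s$, when every summation variable occurs in exactly two of them. We apply it after extending our functions by zero to tuples with repetitions, and get
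$$|S(\Gamma)|\le C^h(\mathcal E_{j_1}\mathcal E_{j_2})^{1/2}\,k^{(2v-j_1-j_2)/2}.$$
Since $\mathcal E_j\le n^{\lceil j/2\rceil}T$ and $j\ge2\lceil j/2\rceil-1$, it follows that
$$\omega_v|S(\Gamma)|\le C^h\,T\,k\,(k/\sqrt n)^m,$$
which suffices.

*Every edge has $\lceil j_s/2\rceil=\lceil v/2\rceil$.* Then every edge has at least three vertices and misses at most one. If $v$ is odd, it misses none. By Cauchy–Schwarz, $|S(\Gamma)|^2\le S_1S_2$, where
$$S_i=\sum_\iota\delta_{\iota(I_i)}^2\prod_{s\ge3}\bar\delta_{\iota(I_s)}.$$
By symmetry it is enough to bound $S_1$. Put $j=j_1$.

If $I_1$ misses no vertex, the product over $s\ge3$ is at most $C^h\bar\delta_P$ for a pair $P\subseteq\iota(I_1)$. If $I_1$ misses a vertex $a$, then $v$ is even and $a$ lies in some $I_s$ with $s\ge3$. Summing the product over $\iota(a)$ then gives at most $C^hk\bar\delta_P$ for such a pair. In either case,
$$\omega_vS_1\le C^h\,k\,n^{-\lceil j/2\rceil}\sum_{|I|=j}\sum_{P\subseteq I}\delta_I^2\,(|\delta_P|+\alpha).$$

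The part containing $\alpha$ is at most $C^hk\alpha T$. For the other part, (9) and (10) give $\sum_{I\supseteq P,\,|I|=j}\delta_I^2\lesssim k^{j-2}$. Cauchy–Schwarz then gives
$$\sum_{|I|=j}\sum_{P\subseteq I}\delta_I^2|\delta_P|\lesssim(k^{j-2}\mathcal E_j\mathcal E_2)^{1/2}.$$
So this part is at most $C^hT\,(k^jn^{1-\lceil j/2\rceil})^{1/2}$. As $j\ge3$, we have $k^jn^{1-\lceil j/2\rceil}\le k^4/n$. ∎

### C. Proof of Theorem 1 and Theorem 3

For Theorems 1 and 3(a), it suffices to show that $M_t(D)-M_t^*\gtrsim n^{t/2}T$ for large $n$, along every sequence as above, with $q\le1/2$ in Model I. Indeed, counterexamples with $\gamma\to0$ and $\varepsilon\to0$, or with $\gamma\to0$ and $n_0\to\infty$, would form such a sequence.

We pass to a subsequence on which one of the following two cases holds. All error terms can be summed over $h$, because $\sum_hC^h(1+h)^t/h!<\infty$.

**Case 1: $\mathcal E_2\ge1$.** Fix disjoint pairs $P_1,\dots,P_b$ with $1\le b\le t/2$. Consider the tuples in (5) that consist of these pairs, each used at least twice. They contribute
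$$\sum_{h_1,\dots,h_b\ge2}w_{h_1+\dots+h_b,\,2b}\prod_i\frac{\delta_{P_i}^{h_i}}{h_i!}=(1+o(1))\,W_{2b}\prod_i\big(e^{\delta_{P_i}}-1-\delta_{P_i}\big). \tag{11}$$
This holds uniformly in the pairs, by Lemma 2(a),(b) and dominated convergence. Here we use that $|\delta_P|\le2\rho$ and that $e^\delta-1-\delta$ is comparable to $\delta^2$ in this range.

All contributions (11) are nonnegative. Those with $b=1$ total $\gtrsim n^{t/2}\,\mathcal E_2/n$. If $\mathcal E_2\ge n$, those with $b=t/2$ total $\gtrsim\mathcal E_2^{t/2}$. To see this, choose the pairs successively and note that $\sum_{P\ni i}\delta_P^2=O(k)$ for each job $i$.

Every remaining diagram is either not a core or has a component with at least three vertices. If it has $v$ vertices, every core obtained from it by Lemma 4 has $b<v/2$ components. By Lemmas 2(a), 4 and 5, such a core contributes, apart from a factor summable in $h$, at most
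$$n^{t/2}\omega_vk^{v-2b}N^b=n^{t/2}\Big(\frac{k^2}n\Big)^{\lceil v/2\rceil-b}\Big(\frac Nn\Big)^b\le n^{t/2}\,\frac{k^2}n\Big(\frac Nn\Big)^b .$$
Since $k^4=o(n)$ and $\mathcal E_2\ge1$, this is
$$o\Big(n^{t/2}\max\big\{\mathcal E_2/n,\ (\mathcal E_2/n)^{t/2}\big\}\Big).$$
Hence $M_t(D)-M_t^*\gtrsim n^{t/2}\,\mathcal E_2/n$. Finally, Lemma 5 gives $T\lesssim\mathcal E_2/n+k^2N/n^2\lesssim\mathcal E_2/n$.

**Case 2: $\mathcal E_2<1$.** We split (5) into three parts.

*Terms with $v=2$.* These are given by (11) with $b=1$.

*Terms with $v\ge3$ and $h\ge3$.* Reduce them to cores. By (4), $\omega_vk^{v-v'}\le\omega_{v'}$, so Lemma 6 shows that the cores with $v'\ge3$ contribute $o(n^{t/2}T)$. A core with $v'=2$ has value at most $C^h\mathcal E_2$ in absolute value, and $\omega_vk^{v-2}\le k^2/n^2$. So these cores also contribute $o(n^{t/2}T)$.

*Terms with $v\ge3$ and $h=2$.* A core with two edges and $j$ vertices has value $j!\,\mathcal E_j$. These terms are therefore a linear combination of the $\mathcal E_j$. By (4) and $k^3=o(n)$, the diagrams with $v>2\lceil j/2\rceil$ contribute $o(n^{t/2-\lceil j/2\rceil})$ to the coefficient of $\mathcal E_j$.

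For even $j\ge4$, only the terms with $I_1=I_2$ of size $j$ remain. They give the coefficient $w_{2,j}/2$.

For odd $j$, we must also count the terms with $v=j+1$ in which both edges have size at least $j$. Two edges of size $j+1$ give $\mathcal E_{j+1}$. For the other two possibilities, (9) gives
$$\sum_{|I|=j}\ \sum_{i\notin I}\delta_I\delta_{I\cup\{i\}}=(k-j)\,\mathcal E_j,$$
$$\sum_{\substack{|I|=|I'|=j\\|I\cap I'|=j-1}}\delta_I\delta_{I'}=(k-j+1)^2\mathcal E_{j-1}-j\,\mathcal E_j .$$
The first sum occurs twice in (5), with a minus sign. The second occurs once, with a plus sign. The coefficient of $\mathcal E_j$ is thus $\frac12\big(w_{2,j}-(2k-j)w_{2,j+1}\big)$, up to the error above.

Combining the three parts with Lemma 2, we obtain
$$\begin{aligned}M_t(D)-M_t^*={}&W_2\sum_P\big(e^{\delta_P}-1-\delta_P\big)+\frac12\sum_{\substack{4\le j\le t\\ j\text{ even}}}W_j\,\mathcal E_j\\&+\frac1{2Q}\sum_{\substack{3\le j<t\\ j\text{ odd}}}\tau_jW_{j+1}\,\mathcal E_j+o(n^{t/2}T).\end{aligned} \tag{12}$$
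By Lemma 3, the right side is $\gtrsim n^{t/2}T$. This proves Theorems 1 and 3(a).

The derivation of (12) did not use $q\le1/2$, so we may apply it to $D_{t-1}$. By (1), all terms are negligible beside the one containing $\mathcal E_{t-1}$. The hypothesis of Theorem 3(b) says exactly that $\tau_{t-1}<0$. Hence $M_t(D_{t-1})<M_t^*$ for large $n$. ∎

### D. Proof of Theorem 2

Constants now depend only on $\theta$ and $m$. From $\theta\le q\le(1-x/c)^r$ we get $c-x\ge\theta c$ and $\rho\le\ln(1/\theta)$.

**The martingale.** Reveal the responding servers in random order. Let $S_j$ be the first $j$ of them, let $L_j$ count the jobs they do not cover, and put $q_j=\mathbb EL_j/n\in[\theta,1]$.

For $s\notin S_j$, let $N_s$ be the number of uncovered jobs on server $s$. Each uncovered job lies on $r$ such servers, so the average of the $N_s$ is $\bar N=rL_j/(c-j)$. It follows that
$$X_j=\frac q{q_j}L_j-nq$$
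is a martingale. It has $X_0=0$, $X_x=\mathbb Ed-d$, $|X_j|\le n$, and increments bounded by $k$.

Let $V_j$ be the conditional variance of $X_{j+1}-X_j$, and put $v_j=\mathbb EV_j$, so that $\sum_{j<x}v_j=\sigma^2$. With $a=\mathbb E\bar N$ and $F_j=\sum_{s\notin S_j}(N_s-a)^2$, we have
$$V_j=\Big(\frac q{q_{j+1}}\Big)^2\Big(\frac{F_j}{c-j}-(\bar N-a)^2\Big),\qquad|\bar N-a|\lesssim\alpha|X_j|. \tag{13}$$
Since $\mathbb EX_j^2\le\sigma^2$, this gives
$$\sum_{j<x}\mathbb EF_j/c\lesssim\sigma^2. \tag{14}$$

**Concentration of $F_j$.** The Laplacian of the Johnson graph on the $j$-subsets of a $c$-set has spectral gap $c$ [19]. Equivalently, for every function $F$ of a uniform $j$-set $S$,
$$\operatorname{Var}F\le\mathbb E\,\mathcal D(F),\qquad\mathcal D(F)=\frac1c\sum_{u\in S,\ u'\notin S}\big(F(S)-F(S-u+u')\big)_+^2. \tag{15}$$

Take $F=F_j$ and $y_s=N_s-a$, so that $|y_s|\le k$. Let $o_{su}$ count the jobs of $B_s$ whose only server in $S$ is $u$. For $s\notin S\cup\{u'\}$, the swap changes $N_s$ by at most
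$$z_s=o_{su}+|B_s\cap B_{u'}|,$$
and $\sum_sz_s\le2rk$. The swap therefore decreases $F$ by at most $y_{u'}^2+2\sum_sz_s|y_s|$. By Cauchy–Schwarz, the square of this quantity is at most
$$2k^2y_{u'}^2+16rk\sum_sz_sy_s^2.$$

Now sum over $u$ and $u'$, using $\sum_uo_{su}\le k$, $\sum_{u'}|B_s\cap B_{u'}|\le rk$ and $jr/c\le\rho$. This gives the pointwise bound
$$\mathcal D(F)\lesssim rk^2F.$$
In particular $\operatorname{Var}F\lesssim rk^2\,\mathbb EF$. Applying (15) to $F^l$ gives
$$\mathbb EF^{2l}\le(\mathbb EF^l)^2+O(l^2rk^2)\,\mathbb EF^{2l-1}.$$
By repeated doubling, $\|F\|_l\lesssim\mathbb EF+rk^2$ for each fixed $l$.

Insert these bounds in (13), and use (14) and $\|X_j^2\|_2\le n\sigma$. We get
$$\sum_j\|V_j\|_l\lesssim\sigma^2+k^2, \tag{16}$$
$$\sum_j\|V_j-v_j\|_2\lesssim\sum_j\Big(k\,(\alpha\,\mathbb EF_j/c)^{1/2}+\alpha^2n\sigma\Big)\lesssim k\sigma. \tag{17}$$

For a martingale starting at 0 with increments bounded by $k$, Burkholder's inequality [20, Theorem 21.1] gives
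$$\|X_j\|_{2l}\le C_l\Big(\big\|\textstyle\sum_iV_i\big\|_l^{1/2}+k\Big).$$
By (16), $\|X_j\|_{2l}\lesssim\sigma+k$ for all $j\le x$. This proves (a).

**Replacement by Gaussians.** Assume $\sigma\ge k$, and put
$$\psi_j(z)=\mathbb E\,\psi\Big(\frac{-z+(\sum_{j\le i<x}v_i)^{1/2}Z}{\sigma}\Big).$$
The difference to be bounded in (b) is
$$\sum_{j<x}\Big(\mathbb E\psi_{j+1}(X_{j+1})-\mathbb E\psi_{j+1}\big(X_j+\sqrt{v_j}\,Z\big)\Big),$$
with $Z$ independent of the martingale.

Expand both terms about $X_j$ to second order. The linear terms vanish. As the increments and $\sqrt{v_j}$ are at most $k\le\sigma$, the $j$-th summand is at most a constant times
$$\mathbb E\Big[\Big(1+\frac{|X_j|}\sigma\Big)^m\Big(\frac{|V_j-v_j|}{\sigma^2}+\frac{k(V_j+v_j)}{\sigma^3}\Big)\Big]$$
in absolute value. The first factor is bounded in $L^2$. By Cauchy–Schwarz, (16) and (17), the sum is $O(k/\sigma)$. ∎

### E. Proof of Corollary 1 and Proposition 1

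*Proof of Corollary 1.* We first show that $\sigma^2\gtrsim n$. Two jobs that share $\lambda$ servers are both lost with probability
$$F(\lambda)=\binom{c-2r+\lambda}{x}\Big/\binom cx.$$
For $0\le\lambda\le r-2$, its second difference is $\binom{c-2r+\lambda}{x-2}/\binom cx$. Since $r/c\to0$, $c-x\ge\theta c$ and $\theta\le\rho\le\ln(1/\theta)$, this lies between a positive constant times $x^2/c^2$ and $x^2/c^2$. Hence
$$G(\lambda)=F(\lambda)-F(0)-\lambda\,\Delta F(0)$$
is comparable to $\binom\lambda2x^2/c^2$.

Let $\lambda_{ii'}$ be the number of servers shared by jobs $i$ and $i'$, with $\lambda_{ii}=r$. Let $H$ be the size of the intersection of two independent uniform $r$-sets of servers. Then $\mathbb EF(H)=q^2$ and $\sum_{i,i'}\lambda_{ii'}=ck^2=n^2\,\mathbb EH$. Therefore
$$\sigma^2=\sum_{i,i'}G(\lambda_{ii'})-n^2\,\mathbb EG(H).$$
The first sum has nonnegative terms, and its diagonal is $\gtrsim n$ because $r\ge2$. The subtracted term is $O(k^2)$, because $\mathbb E\binom H2\le r^4/(2c^2)$.

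Thus $\sigma^2\gtrsim n$ and $k/\sigma\to0$. Theorem 2(b) gives convergence in distribution, and hence uniform convergence of the distribution functions. Theorem 2(a) gives convergence of the absolute moments. The two comparisons follow because a proximally compact assignment has the least variance among balanced assignments with its parameters [1]. ∎

*Proof of Proposition 1.* Let $k-1$ be a prime tending to infinity, and put $n=k^2-k+1$ and $x=k$. Let $D$ repeat all $k$-sets equally often, and let $D'$ repeat the lines of a projective plane of order $k-1$ equally often.

Use the same $c$ for both, so large that sampling $x$ servers with and without replacement differ by at most $n^{-4}$ in total variation. We may then compute the first three moments with replacement. Both assignments are 2-designs, so they have the same mean and variance, and $q\to1/e$.

For $D$, Lemma 1 applies with $g(s)=(1-s)(1-\alpha/(1-s))^x$. All cumulants of $L$ are $O(n)$, and $\sigma^2\sim e^{-1}(1-2e^{-1})\,n$. So the limit is normal.

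For $D'$, the third central moment of $L$ exceeds that for $D$ by
$$6\sum_{|I|=3}\big((\beta_3-\delta_I/x)^x-\beta_3^x\big)\gtrsim\mathcal E_3.$$
Here the linear terms cancel, and the second derivative in $\delta_I$ is bounded below by a positive constant. Each of the $n\binom k3$ collinear triples has $\delta_I\sim x/n$, so $\mathcal E_3\gtrsim k^3\gtrsim\sigma^3$.

The standardized third moment thus stays away from zero, while the fourth is bounded by Theorem 2(a). Convergence to $Z$ is therefore impossible. ∎
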